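# Support Vector Machines Need Kernel Rank $d(2t+1)$ to Withstand $t$ Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the robustness of the support vector machine (SVM) as a function of kernel rank, answering a question of Brooks. Suppose that the uncontaminated data are linearly separable in $\mathbb R^d$, with no assumption on the margin, and allow the kernel to be drawn at random before the data are seen. The least rank at which SVM can withstand $t$ outliers is exactly $d(2t+1)$. The hinge loss attains this rank with an explicit kernel. At any smaller rank, $t$ flipped labels defeat every kernel and every convex loss, however large the training set. When a fraction $\eta$ of a large training set is contaminated, the best worst-case error over all convex losses is at least of order $\min\{1,d\eta\}$ for finite-rank or analytic kernels, with a constant depending on the loss, and the hinge loss attains this order. For the hinge loss, the lower bound extends to every kernel if near-ties count as errors. The ramp loss and the hard margin loss achieve error $O(\eta)$ with the linear kernel. A higher rank can therefore replace a robust loss, but only at the cost of a factor $d$.

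## 1 Introduction

The support vector machine of Cortes and Vapnik [8] fits a classifier by minimizing a convex loss in the feature space of a kernel. Such a loss is unbounded, so a few outliers can move the solution a long way. Bounded losses such as the ramp loss [7, 19] remove this difficulty, but lead to nonconvex problems.

Brooks [4] gives integer programming formulations of SVM with the ramp loss and the hard margin loss, and asks whether their computational cost is justified. In his experiments they have a large advantage over the hinge loss with the linear kernel, and the advantage fades as the rank of the kernel grows. He infers that the rank determines whether a robust loss is needed, and leaves open the problem of quantifying robustness in terms of rank.

Several measures of robustness have been studied. Christmann and Steinwart [6] bound influence functions, and Kanamori et al. [13] study when the solution of a trimmed SVM remains bounded. Nakayama [17] analyzes outliers for the linear SVM in a high-dimensional limit. Long and Servedio [16] and Ben-David et al. [2] show that a little noise can cause a large misclassification rate for linear classifiers trained with a convex loss.

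The closest earlier work is that of Daniely et al. [10], who allow general kernels. They consider learners that nearly minimize the expected convex loss, and compare them with the best error at margin $\mu$. Up to logarithms, kernel learners with sample size polynomial in $1/\mu$ lose a factor $1/\mu$. Learners with polynomially many features and a Lipschitz loss lose a factor $1/\sqrt\mu$. The dimension in their examples grows as the margin shrinks, and the bounds do not say how many outliers a given rank can tolerate. We borrow their idea of placing the two classes on opposite sides of a thin slab and using noise to keep the fitted function nearly constant across it.

On the positive side, Kearns and Li [14] tolerate contamination of order $1/d$, up to logarithmic factors, by training on many subsamples and selecting one result. Our upper bounds use a single SVM. They rely on a squared polynomial that vanishes at the outliers, a device familiar from cyclic polytopes [11] and related to the error locator of Welch and Berlekamp [21]. Leroux and Rademacher [15] use this device to place generic points of $\mathbb R^d$ in $t$-neighborly position in dimension $2t+d-1$. For SVM, the costs of $d$ and $t$ multiply.

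This paper proves two results. Theorem 3.1 shows that the largest number of outliers that a kernel of rank at most $r\ge d$ can withstand is exactly
$$\left\lfloor \frac{r-d}{2d}\right\rfloor .$$
Theorem 3.2 lets the rank grow freely with the sample size, and shows that convexity still costs a factor of order $d$ in the error. The lower bounds allow discontinuous kernels and any choice of the regularization parameter. Their proofs follow the local rank of the kernel along a chain of affine subspaces of dimensions $0,1,\dots,d$. If one step of the chain adds little rank, a few outliers defeat the machine there. If every step adds much rank, the machine overfits on a hyperplane.

Section 2 defines the machines and the outlier models, and Section 3 states the theorems. Section 4 proves the upper bounds. Section 5 treats the standard kernels and the robust losses. The lower bounds are proved in the Appendix.

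## 2 Formulations

A training set consists of observations $(x_i,y_i)\in\mathbb R^d\times\{-1,1\}$, $i=1,\dots,n$. A *kernel* is a function $k(x,x')=\Phi(x)\cdot\Phi(x')$, where $\Phi$ is a Borel map from $\mathbb R^d$ to a separable Hilbert space. Its *rank* is the dimension of the span of $\Phi(\mathbb R^d)$, which is the supremum of the ranks of its Gram matrices. It is *analytic* if every function $k(x,\cdot)$ is real analytic.

A kernel may depend on $n$, $d$ and the amount of contamination, but not on the data. It may be *random*. In that case $\Phi$ is jointly Borel in $x$ and in a seed $\omega\in[0,1]$ that is independent of the sample, and conditions on the kernel are required for every $\omega$. A kernel that is not random is *fixed*.

### 2.1 Convex Losses

By a *convex loss* we mean a convex function $\ell:\mathbb R\to[0,\infty)$ that is differentiable at $0$ with $\ell'(0)<0$. These are the classification-calibrated convex losses [1]. They include the hinge loss $\max\{0,1-s\}$ and the logistic, exponential and squared losses. Writing $f=w\cdot\Phi+b$, the training problem is
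$$\text{[SVM}(\ell)\text{]}\qquad \min_{w,b}\ \tfrac12\|w\|^2+C\sum_{i=1}^n\ell\big(y_if(x_i)\big).$$
The sum is the *total loss*. A solution $(w,b)$ is *efficient* if neither $\|w\|$ nor the total loss can be decreased without increasing the other. Optimal solutions are efficient for every $C>0$.

**Definition 2.1.** A *convex machine* consists of a convex loss and, for each $n$, a kernel and a measurable rule that returns an efficient solution $f_S$ for each training set $S$. If all labels in $S$ agree, the rule may instead return a constant function.

The parameter $C$ may thus depend on the data in any way.

**Remark 2.1.** An efficient solution has the following properties.

- (E1) Its total loss is at most that of any constant function.
- (E2) $w=\sum_i c_i\Phi(x_i)$ for some coefficients with $\sum_i c_i=0$.
- (E3) If $(w',b')$ has total loss zero, then $\|w\|\le\|w'\|$.

The first and third are immediate. For the second, project $w$ onto the span of the differences $\Phi(x_i)-\Phi(x_1)$. This changes all training values by the same constant, which can be absorbed in $b$.

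For a kernel of finite rank, the *hinge machine* minimizes first the total hinge loss, then $\|w\|$, and then $|b|$. This corresponds to taking $C$ very large. The minimizers of the total loss form a nonempty polyhedron, so the result exists, is unique, and is efficient.

### 2.2 Robust Losses

The *ramp loss* is $\min\{2,\max\{0,1-s\}\}$. The *hard margin loss* equals $1$ for $s<1$ and $0$ otherwise. With either loss, [SVM($\ell$)] can be written as a quadratic integer program [4].

### 2.3 Outliers

A distribution $P$ of $(X,Y)$ is *separable* if $Yh(X)>0$ almost surely for some affine function $h$. For $\gamma\ge0$, let
$$\mathcal L_\gamma(f)=P\big(Yf(X)\le\gamma\big).$$
Then $\mathcal L=\mathcal L_0$ is the probability of misclassification. As in the experiments of [4], outliers affect only the training set.

In the *replacement model* [5], a sample $S$ of size $n$ is drawn from $P$. An adversary sees $S$ and the kernel, and replaces at most $t$ observations to obtain $S'$. The risk is
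$$R_n(t)=\sup_{P\text{ separable}}\ E\,\sup_{S'}\mathcal L(f_{S'}).$$
A machine *withstands $t$ outliers* if $R_n(t)\to0$ as $n\to\infty$.

In the *mixture model* [12], $S$ is drawn from $(1-\eta)P+\eta Q$, where $Q$ is arbitrary. The risk is
$$M_n^\gamma(\eta)=\sup_{P\text{ separable},\ Q}E\,\mathcal L_\gamma(f_S),\qquad M_n=M_n^0 .$$
Both expectations include the seed of the kernel.

## 3 Robustness and Kernel Rank

Let $u$ be a standard Gaussian vector in $\mathbb R^d$, and define
$$k_t(x,x')=(x\cdot x')\sum_{m=0}^{2t}(u\cdot x)^m(u\cdot x')^m. \tag{1}$$
The features of $k_t$ are the coordinates of $(u\cdot x)^mx$ for $0\le m\le2t$, so its rank is $d(2t+1)$.

### 3.1 A Fixed Number of Outliers

**Theorem 3.1.** *Let $d\ge1$ and $t\ge0$, and put $v=d(2t+1)+1$.*

*(a) The hinge machine with kernel $k_t$ withstands $t$ outliers. For $n\ge v$,*
$$R_n(t)\le\frac{6t+12+4v\ln(2en/v)}{n}.$$

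*(b) Every convex machine whose kernels have rank less than $d(2t+1)$ satisfies*
$$\liminf_{n\to\infty}R_n(t)\ge\frac1{2d}.$$
*For fixed kernels the bound is $1/2$. These bounds hold even if the adversary may only flip labels.*

*Proof.* See Section 4.1 for (a) and the Appendix for (b). □

### 3.2 A Fixed Fraction of Outliers

Theorem 3.1 suggests using a rank of order $d\eta n$ against contamination at rate $\eta$. The next theorem shows that this succeeds, and that a higher rank cannot improve the order of the error.

**Theorem 3.2.** *Let $d\ge2$ and $0<\eta\le1/2$, and put $\Delta=\min\{1,d\eta\}$.*

*(a) Let $n\ge3\eta^{-1}\ln(1/\eta)$ and $t=\lfloor2\eta(n+1)\rfloor$. The hinge machine with kernel $k_t$ satisfies $M_n^\gamma(\eta)\le22\,d\eta$ for every $0\le\gamma<1$.*

*For each convex loss $\ell$ there is a constant $c>0$, depending only on $\ell$, such that the following hold for every $n$ and every convex machine with loss $\ell$.*

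*(b) If the kernel has finite rank or is analytic, then $M_n(\eta)\ge c\Delta$. If $\ell$ has a zero, as the hinge loss does, then $M_n^\gamma(\eta)\ge c\Delta$ for every kernel and every $\gamma>0$.*

*(c) If the kernel has rank at most $r$ and $r+1<c\Delta n$, then $M_n(\eta)\ge1/8$.*

*Proof.* See Section 4.2 for (a) and the Appendix for (b) and (c). □

The constant in (b) does not depend on $\gamma$. Since $\mathcal L_\gamma(f)\le\mathcal L(f+\gamma)+\mathcal L(f-\gamma)$, the second statement of (b) bounds the misclassification rate for every kernel once the bias is subject to an arbitrarily small fixed perturbation.

## 4 A Kernel That Absorbs Outliers

### 4.1 The Replacement Model

For a function $\varphi:\mathbb R^d\to\mathbb R$, let $V(\varphi,t)$ be the span of the functions $\varphi^mh$ with $h$ affine and $0\le m\le2t$. When $\varphi(x)=u\cdot x$, this is exactly the space of functions $w\cdot\Phi+b$ for the kernel (1), and its dimension is $v$.

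**Lemma 4.1.** *Suppose that a training set consists of $T\le t$ outliers and of clean observations that satisfy $y_ih(x_i)>0$ for an affine function $h$. Suppose that $\varphi$ is injective on the set of clean points. Then some $f\in V(\varphi,t)$ has total hinge loss at most $2T$.*

*Proof.* Let $Z$ be the set of values of $\varphi$ at the outliers. For $z\in Z$, let $\pi(z)$ be the label of the clean point with $\varphi=z$ if there is one, and $0$ otherwise. Extend $\pi$ to a polynomial of degree less than $|Z|$, taking $\pi=0$ if $Z$ is empty. Put
$$f=\pi(\varphi)+A\,h\prod_{z\in Z}(\varphi-z)^2 .$$
At an outlier, $|f|\le1$ and the loss is at most $2$. A clean observation with $\varphi(x_i)\in Z$ has $y_if(x_i)=1$. Every other clean observation has $y_if(x_i)\ge1$ when $A$ is large. □

Let $V$ be a space of functions of dimension $v\le n$, and let $\hat{\mathcal L}$ be the misclassification rate on $n$ independent observations from the distribution that defines $\mathcal L$. The sets $\{(x,y):yf(x)\le0\}$ with $f\in V$ have VC dimension at most $v$. The relative deviation inequality of Vapnik and Chervonenkis [3, Theorem 5.1] implies that, with probability at least $1-\zeta$,
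$$\mathcal L(f)\le2\hat{\mathcal L}(f)+\frac4n\Big(v\ln\frac{2en}v+\ln\frac4\zeta\Big)\qquad\text{for all }f\in V .$$
Integration gives
$$E\sup_{f\in V}\big[\mathcal L(f)-2\hat{\mathcal L}(f)\big]\le\frac{4v\ln(2en/v)+12}{n}. \tag{2}$$

*Proof of Theorem 3.1(a).* Almost surely, $x\mapsto u\cdot x$ is injective on the points of $S$. By Lemma 4.1, $f_{S'}$ has total hinge loss at most $2t$ for every choice of $S'$. It therefore misclassifies at most $2t$ observations of $S'$ and at most $3t$ observations of $S$. Apply (2). □

### 4.2 The Mixture Model

To avoid the logarithm in (2), we adapt the leave-one-out argument for support vectors [20].

**Lemma 4.2.** *Consider the hinge machine with a kernel of rank $v-1$. If the least total hinge loss on $S$ is $\Lambda$, then at most $\Lambda+2v$ indices $i$ satisfy $y_if_{S\setminus i}(x_i)<1$.*

*Proof.* Regard $g=(b,w)$ and $\Psi_i=(1,\Phi(x_i))$ as vectors in $\mathbb R^v$. By linear programming duality,
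$$\Lambda=\max\Big\{\sum_ia_i:\ \sum_ia_iy_i\Psi_i=0,\ 0\le a_i\le1\Big\}.$$
An optimal vertex has at most $v$ fractional coordinates, so its support $I_1$ has at most $\Lambda+v$ elements. Every $g$ has loss at least $\sum_ia_i(1-y_i\,g\cdot\Psi_i)=\Lambda$ on $I_1$.

Let $K$ be the convex set of vectors whose loss on $I_1$ is at most $\Lambda$. For any index set $I\supseteq I_1$, the minimizers of the total loss on $I$ are then the members of $K$ that lie in the halfspaces
$$H_i=\{g:y_i\,g\cdot\Psi_i\ge1\},\qquad i\in I\setminus I_1 .$$

Let $K'$ consist of the members of $K$ for which $(\|w\|,|b|)$ is lexicographically smaller than it is for $f_S$. This set is convex and is disjoint from $\bigcap_{i\notin I_1}H_i$. The halfspaces themselves have a common point. By Helly's theorem, $K'$ is disjoint from $\bigcap_{i\in I_2}H_i$ for some set $I_2$ of at most $v$ indices outside $I_1$. If $i\notin I_1\cup I_2$, it follows that $f_{S\setminus i}=f_S$, and $y_if_S(x_i)\ge1$. □

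*Proof of Theorem 3.2(a).* Draw $n+1$ observations from the mixture, and let $T$ of them come from $Q$. By the Chernoff bound, $T>t$ has probability at most $e^{-\eta(n+1)/3}\le\eta$. Lemma 4.1 gives $\Lambda\le2T$ almost surely when $T\le t$, and $\Lambda\le n+1$ always. Hence $E\Lambda\le3\eta(n+1)$.

We have $v\le4d\eta(n+1)+d+1$ and $n\ge2/\eta$. By Lemma 4.2 and exchangeability, a new observation from the mixture satisfies $Yf_S(X)<1$ with probability at most
$$3\eta+\frac{2v}{n+1}\le3\eta+8d\eta+(d+1)\eta=(9d+4)\eta .$$
The probability under $P$ is at most twice this, and $18d+8\le22d$. □

**Remark 4.1.** Randomness is used only to make $\varphi$ injective on the sample. Taking $\varphi$ to be a Borel injection of $\mathbb R^d$ into $\mathbb R$ gives a fixed kernel of rank at most $(d+1)(2t+1)-1$. Both upper bounds hold for it, with $v=(d+1)(2t+1)$ and a larger constant in place of $22$. For data with rational coordinates, one can instead use (1) with any fixed $u$ whose coordinates are linearly independent over $\mathbb Q$.

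## 5 Comparisons with Other Classifiers

The usual polynomial kernel has rank $\binom{d+p}{p}$, but its robustness depends only on its degree.

**Proposition 5.1.** *The hinge machine with kernel $(x\cdot x'+1)^p$ withstands $t$ outliers if and only if $p\ge2t+1$.*

*Proof.* Suppose that $p\ge2t+1$. Repeat the proof of Lemma 4.1 with $Z$ the set of outlier locations, $\pi$ an interpolating polynomial on $\mathbb R^d$ of degree less than $|Z|$, and $\prod_{z\in Z}\|x-z\|^2$ as the product. The resulting function has degree at most $2t+1$, and (2) applies as before. The converse is proved in the Appendix. □

The Gaussian kernel can interpolate outliers, but it gives no guarantee that is uniform over separable distributions. This is compatible with its universal consistency [18], which concerns one distribution at a time.

**Proposition 5.2.** *For $d\ge2$, every convex machine with a Gaussian kernel has $R_n(0)\ge1/2$ for all $n$.*

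*Proof.* See the Appendix. □

The robust losses need no increase in rank and lose no factor $d$.

**Proposition 5.3.** *Use the ramp loss or the hard margin loss with the linear kernel. Take $C$ large enough that the total loss is within $1$ of its infimum. For $\eta\le1/2$ and $n\ge d+1$,*
$$M_n(\eta)\le8\eta+\frac{28+8(d+1)\ln\big(2en/(d+1)\big)}{n}.$$

*Proof.* If $T$ observations come from $Q$, a large multiple of $h$ has total loss at most $2T$. The solution therefore misclassifies at most $2T+1$ training observations. Apply (2) to the mixture with $v=d+1$, and divide by $1-\eta$. □

## 6 Discussion

Kernel rank buys robustness at the exact rate of $2d$ dimensions per outlier. Those dimensions must then be estimated from the data, so contamination at rate $\eta$ costs error of order $d\eta$. For a sufficiently small fixed target error, the best hinge-loss SVM tolerates contamination of order $1/d$. The ramp loss and the hard margin loss tolerate a fraction that is independent of $d$. The results confirm Brooks's inference that rank governs robustness. They also show that his integer programs retain a worst-case advantage at every rank.

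The lower bounds use distributions that depend on $n$ and have very small margins, and they need not describe a particular data set. They cover any tuning of $C$, but not the selection of a kernel after the data are seen. We have not tested the kernel (1) computationally, and its monomial features will be poorly conditioned for large $t$.

We leave two questions open. One is whether a fixed continuous kernel can match the order of the bounds for (1) on arbitrary real data. The other is whether Theorem 3.2(b) holds with $\gamma=0$ for kernels that have infinite rank and are not analytic.

## References

[1] P.L. Bartlett, M.I. Jordan, and J.D. McAuliffe. Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, 101:138–156, 2006.

[2] S. Ben-David, D. Loker, N. Srebro, and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. In *ICML*, 2012.

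[3] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.

[4] J.P. Brooks. Support vector machines with the ramp loss and the hard margin loss. *Operations Research*, 59:467–479, 2011.

[5] N.H. Bshouty, N. Eiron, and E. Kushilevitz. PAC learning with nasty noise. *Theoretical Computer Science*, 288:255–275, 2002.

[6] A. Christmann and I. Steinwart. On robustness properties of convex risk minimization methods for pattern recognition. *Journal of Machine Learning Research*, 5:1007–1034, 2004.

[7] R. Collobert, F. Sinz, J. Weston, and L. Bottou. Trading convexity for scalability. In *ICML*, 2006.

[8] C. Cortes and V. Vapnik. Support-vector networks. *Machine Learning*, 20:273–297, 1995.

[9] T.M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 14:326–334, 1965.

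[10] A. Daniely, N. Linial, and S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. In *COLT*, 2014. arXiv:1211.0616.

[11] D. Gale. Neighborly and cyclic polytopes. *Proceedings of Symposia in Pure Mathematics*, 7:225–232, 1963.

[12] P.J. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35:73–101, 1964.

[13] T. Kanamori, S. Fujiwara, and A. Takeda. Breakdown point of robust support vector machines. *Entropy*, 19:83, 2017.

[14] M. Kearns and M. Li. Learning in the presence of malicious errors. *SIAM Journal on Computing*, 22:807–837, 1993.

[15] B. Leroux and L. Rademacher. Algebraic $k$-sets and generally neighborly embeddings. arXiv:1912.03875, 2019.

[16] P.M. Long and R.A. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78:287–304, 2010.

[17] Y. Nakayama. Outliers and the hard-margin linear SVM in high-dimension, low-sample-size settings. arXiv:2611.13869, 2026.

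[18] I. Steinwart. Support vector machines are universally consistent. *Journal of Complexity*, 18:768–791, 2002.

[19] X. Shen, G.C. Tseng, X. Zhang, and W.H. Wong. On $\psi$-learning. *Journal of the American Statistical Association*, 98:724–734, 2003.

[20] V. Vapnik. *Statistical Learning Theory.* Wiley, 1998.

[21] L.R. Welch and E.R. Berlekamp. Error correction for algebraic block codes. U.S. Patent 4,633,470, 1986.

[22] J.G. Wendel. A problem in geometric probability. *Mathematica Scandinavica*, 11:109–111, 1962.

## 7 Appendix: Proofs of the Lower Bounds

Fix $n$ and the kernel used for that sample size. Write $\Psi=(1,\Phi)$, so that $f=g\cdot\Psi$ with $g=(b,w)$. We suppress the seed $\omega$ in the notation. All measures are completed. The sets below arise from projections of Borel sets by countable Boolean operations and integration, so they are universally measurable.

### 7.1 Local Rank

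For $0\le j\le d$, let
$$F_j(x)=x+\operatorname{span}(e_1,\dots,e_j),\qquad D_j(x,\delta)=x+[0,\delta]^j\times\{0\}^{d-j}.$$
Give $F_j(x)$ its $j$-dimensional Lebesgue measure, which is a unit mass when $j=0$. A set is *$j$-thick at $x$* if the fraction of $D_j(x,\delta)$ that it contains tends to $1$ as $\delta\to0$. By the Lebesgue density theorem, a measurable subset of $F_j(x)$ is $j$-thick at almost all of its points.

Consider the finite-dimensional subspaces $W$ for which $\Psi^{-1}(W)$ is $j$-thick at $x$. This family is closed under finite intersections. Let $W_j(x)$ be its smallest member, or the whole feature space if the family is empty. The *local rank* is $\rho_j(x)=\dim W_j(x)$. We have $\rho_0(x)=1$, and $\rho_j(x)\le r+1$ for a kernel of rank $r$.

**Lemma 7.1.** *There is a sequence $\varepsilon_\nu\downarrow0$, independent of $\omega$, with the following property. For almost every $(\omega,x)$ there are sets $A_j\subseteq F_j(x)$, $0\le j\le d$, such that:*

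*(i) $A_j$ contains $x$ and is $j$-thick at $x$, and $\Psi(A_j)\subseteq W_j(x)$.*

*(ii) $A_j\cap\Psi^{-1}(U)$ is null in $F_j(x)$ for every subspace $U$ with $\dim U<\rho_j(x)$.*

*(iii) For $j\ge1$ and $a\in A_{j-1}$, the vectors $\Psi(a\pm\varepsilon_\nu e_j)$ converge to $\Psi(a)$ and lie in $W_j(x)$ for all large $\nu$.*

*In particular, $W_{j-1}(x)\subseteq W_j(x)$.*

*Proof.* Fix $\omega$, an index $j\ge1$, and a flat $F$ parallel to the first $j$ axes. Let $U$ be finite-dimensional. The density theorem, applied to $\Psi^{-1}(U)$ and to its complement, gives
$$\Psi(a)\in U\iff W_j(a)\subseteq U\qquad\text{for almost every }a\in F. \tag{3}$$

We first show that $W_j$ takes countably many values outside a null subset of $F$. For finite $m$, let $G=\{a\in F:\rho_j(a)=m\}$. If $W$ and $W'$ are distinct subspaces of dimension $m$, then $G\cap\Psi^{-1}(W\cap W')$ is null by (3). Hence $G\cap\Psi^{-1}(W)$ has positive measure for only countably many such $W$. If $G$ is $j$-thick at $a\in G$, then $W_j(a)$ is one of them. This proves the claim.

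By (3), countably many of the sets
$$E_W=\{a\in F:\ W_j(a)=W,\ \Psi(a)\in W\}$$
cover almost all of $F$. Also by (3), $E_W\cap\Psi^{-1}(U)$ is null when $\dim U<\dim W$. Write $E^j(x)=E_{W_j(x)}$ for $x\in F$, and put $E^0(x)=\{x\}$. The density theorem and Fubini's theorem show that, for almost every $x\in F$, the set $E^j(x)$ contains $x$ and is both $j$-thick and $(j-1)$-thick at $x$.

Translation is continuous for local convergence in measure. Apply this fact to $\Psi$ and to the indicators of the sets $E_W$. As $\varepsilon\to0$, the functions
$$\|\Psi(a\pm\varepsilon e_j)-\Psi(a)\|\qquad\text{and}\qquad\mathbf 1\{\Psi(a\pm\varepsilon e_j)\notin W_j(a)\}$$
tend to zero locally in measure on each $F$. By dominated convergence, they do so jointly in $(\omega,a)$. Choose one sequence $\varepsilon_\nu$ along which they tend to zero almost everywhere, for all $j$. For a given $\omega$, let $G_j$ be the set of points $a$ at which they do so. For almost every $(\omega,x)$, this set contains $x$ and almost all of $F_{j-1}(x)$.

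The sets $A_d=E^d(x)$ and $A_{j-1}=E^{j-1}(x)\cap E^j(x)\cap G_j$ satisfy (i)–(iii). Since $\Psi(A_{j-1})\subseteq W_j(x)$, the last assertion follows from the minimality of $W_{j-1}(x)$. □

Call $(\omega,x)$ *regular* if these conclusions hold. For a regular pair we write $W_j$ and $\rho_j$, and put $q_j=\rho_j-\rho_{j-1}$ when $\rho_j$ is finite. Then
$$q_1+\dots+q_j=\rho_j-1. \tag{4}$$

### 7.2 The Data

Choose a point $x$, an index $j\ge1$, numbers $\delta,\varepsilon>0$, and probabilities $\alpha+\theta+\beta=1$. Generate independent observations of three types.

- With probability $\alpha$, take the *anchor* $(x+\varepsilon e_j,\ 1)$.
- With probability $\theta$, take a *boundary observation* $(a+y\varepsilon e_j,\ y)$, where $a$ is uniform on $D_{j-1}(x,\delta)$ and $y$ is an independent uniform sign.
- With probability $\beta$, take an *interior observation* $(z,1)$, where $z$ is uniform on $D_j(x,\delta)$.

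This distribution is separated by the hyperplane through $x$ with normal $e_j$. Only the labels of interior observations will be corrupted.

A *draw* records the types, the points $a_i$ and $z_i$, and the labels of $n$ observations. It does not involve $\varepsilon$. Setting $\varepsilon=\varepsilon_\nu$ turns a draw into a sequence of training sets. Let $f_\nu=g_\nu\cdot\Psi$ be the outputs of the machine on them.

For a regular $(\omega,x)$, call a draw *generic* if:

- every $a_i$ lies in $A_{j-1}$ and every $z_i$ lies in $A_j$;
- any $\rho_{j-1}$ or fewer of the vectors $\Psi(x),\Psi(a_1),\Psi(a_2),\dots$ are linearly independent;
- when $\rho_j$ is finite, any $q_j$ or fewer of the vectors $\Psi(z_i)$ are linearly independent modulo $W_{j-1}$.

By Lemma 7.1(i), the first condition has probability tending to $1$ as $\delta\to0$. Given the first condition, the others hold almost surely, by applying Lemma 7.1(ii) to one point at a time. Genericity does not depend on the labels.

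Let $\sigma_\delta$ be the fraction of $D_{j-1}(x,\delta)$ that lies in $A_{j-1}$, so that $\sigma_\delta\to1$. Let $B_\nu$ be the probability that a new boundary observation with $\varepsilon=\varepsilon_\nu$ satisfies $Yf_\nu(X)\le\gamma$. The machine *fails on the draw* if
$$\liminf_{\nu\to\infty}B_\nu\ge\sigma_\delta/2 .$$
We take $\gamma=0$ unless stated otherwise.

**Lemma 7.2.** *Suppose that every subsequence of $(g_\nu)$ has a further subsequence whose projections onto $W_j$, after multiplication by positive scalars, converge to a vector $g$ with $g\cdot\Psi(a)\ne0$ for almost every $a\in A_{j-1}$. Then the machine fails on the draw.*

*Proof.* Start with a subsequence along which $B_\nu$ tends to its lower limit, and pass to a further subsequence as in the hypothesis. By Lemma 7.1(iii), the rescaled values of $f_\nu$ at $a+\varepsilon_\nu e_j$ and $a-\varepsilon_\nu e_j$ both tend to $g\cdot\Psi(a)$. For almost every $a\in A_{j-1}$, they eventually have the same sign. One of the two observations is then misclassified. Apply Fatou's lemma. □

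### 7.3 Failure at Low Rank and at High Rank

Vectors *positively span* a finite-dimensional space if the only linear functional that is nonnegative on all of them is zero.

**Lemma 7.3.** *Let $\rho_j$ be finite. Take a generic draw and give its interior observations arbitrary labels. The machine fails on the resulting draw if the following conditions hold.*

*(a) The vectors $y_i\Psi(a_i)$ of the boundary observations positively span $W_{j-1}$.*

*(b) The vectors $y_i\Psi(z_i)$ of the interior observations positively span $W_j/W_{j-1}$.*

*(c) Some constant function has total loss less than $N\ell(0)$, where $N$ is the number of observations that are not interior.*

*Proof.* Condition (a) implies that both labels occur, so each $f_\nu$ is efficient. Let $\bar g_\nu$ be the projection of $g_\nu$ onto $W_j$.

A functional on $W_j$ that is nonnegative on all the vectors in (a) and (b) vanishes on $W_{j-1}$ by (a), and then vanishes on $W_j$ by (b). By compactness, there is a $\lambda>0$ such that every $g\in W_j$ has inner product at most $-2\lambda\|g\|$ with one of these vectors.

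For large $\nu$, the feature vectors of the training set lie in $W_j$ and are within $\lambda$ of their limits. Some training observation therefore has $y_if_\nu(x_i)\le-\lambda\|\bar g_\nu\|$. By convexity, its loss is at least $|\ell'(0)|\lambda\|\bar g_\nu\|$. The total loss is at most $n\ell(0)$ by (E1), so $(\bar g_\nu)$ is bounded.

Let $g$ be a limit point. If $g$ were orthogonal to $W_{j-1}$, then along a subsequence $f_\nu$ would tend to zero at all $N$ anchor and boundary observations. The lower limit of the total loss would be at least $N\ell(0)$, contradicting (c) and (E1). Hence $W_{j-1}\cap g^\perp$ has dimension less than $\rho_{j-1}$. Lemma 7.1(ii) shows that Lemma 7.2 applies. □

**Lemma 7.4.** *Let $j=d\ge2$ and $\beta=0$. Take a generic draw with fewer than $\rho_{d-1}$ boundary observations. The machine fails on it if the kernel has finite rank or is analytic. If $\ell$ has a zero, it fails for every kernel and every $\gamma>0$.*

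*Proof.* List the distinct training points as $a_i+y_i\varepsilon_\nu e_d$, counting the anchor once, with $a_i=x$, if it occurs. By genericity, the vectors $\Psi(a_i)$ are linearly independent. By (E2),
$$f_\nu=b_\nu+\sum_ic_{\nu i}\,k(a_i+y_i\varepsilon_\nu e_d,\cdot),\qquad\sum_ic_{\nu i}=0 .$$
A constant output also has this form. We may discard indices with $f_\nu=0$, since $B_\nu=1$ for them.

Rescale the coefficient vectors to have length one, and take a limit point $(b,c)\neq0$. Along the corresponding subsequence, the rescaled $g_\nu$ converge to $g=(b,w)$ with $w=\sum_ic_i\Phi(a_i)$.

The function $f=g\cdot\Psi$ is nonzero at some $a_i$. Otherwise
$$0=\sum_ic_if(a_i)=\|w\|^2,$$
so that $\sum_ic_i\Psi(a_i)=0$. This gives $c=0$ and then $b=0$, a contradiction.

If the rank is finite, $g$ is therefore not orthogonal to $W_{d-1}$, and $f\ne0$ almost everywhere on $A_{d-1}$ by Lemma 7.1(ii). If the kernel is analytic, $f$ is a nonzero analytic function on $F_{d-1}(x)$, and the same conclusion holds. In both cases Lemma 7.2 applies.

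Now let $\ell(s_0)=0$ and $\gamma>0$. The Gram matrix of the vectors $\Psi(a_i+y_i\varepsilon_\nu e_d)$ converges to an invertible matrix. For large $\nu$, the equations $y_if(x_i)=s_0$ therefore have solutions of bounded norm. By (E3), $\|w_\nu\|$ is bounded. For every $a\in A_{d-1}$, it follows that
$$f_\nu(a+\varepsilon_\nu e_d)-f_\nu(a-\varepsilon_\nu e_d)\to0 .$$
Both observations can satisfy $yf_\nu>\gamma$ only if this difference exceeds $2\gamma$. Apply Fatou's lemma. □

### 7.4 Probability Estimates

Suppose that $s\ge m\ge1$ vectors in $\mathbb R^m$ are given, any $m$ of them independent, and multiply them by independent uniform signs. By the theorem of Wendel and Cover [9, 22], they lie in an open halfspace through the origin with probability
$$2^{1-s}\sum_{i<m}\binom{s-1}{i}.$$
A nonzero functional that is nonnegative on all the vectors vanishes on at most $m-1$ of them, and can be perturbed to be positive on all. The same formula therefore gives the probability that they do not positively span. By Hoeffding's inequality,
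$$\Pr(\text{the signed vectors do not positively span }\mathbb R^m)\le e^{-(s-1)/8}\qquad\text{if }s\ge4m. \tag{5}$$

**Lemma 7.5.** *For $0<\tau\le1/4$ there are $\beta_0\in(0,\tau]$ and $\kappa>0$, depending only on $\ell$ and $\tau$, with the following property. Let $\alpha=\tau$, $\beta\le\beta_0$ and $\rho_{j-1}\le\kappa n$. Outside an event of probability at most $\tau$, a generic draw satisfies conditions (a) and (c) of Lemma 7.3 for every labeling of its interior observations.*

*Proof.* The function $\frac{1+\tau}2\ell(b)+\frac{1-\tau}2\ell(-b)$ has derivative $\tau\ell'(0)<0$ at zero. It therefore equals $\ell(0)-2\zeta$ at some $b_0$, with $\zeta>0$. Put
$$\xi_i=\begin{cases}\max\{\ell(b_0),\ell(-b_0)\}&\text{if observation $i$ is interior,}\\ \ell(y_ib_0)-\ell(0)&\text{otherwise.}\end{cases}$$
If $\sum_i\xi_i<0$, then (c) holds for every labeling of the interior observations. The $\xi_i$ are independent and bounded, with mean $-2\zeta$ when $\beta=0$. Choose $\beta_0$ so that the mean is at most $-\zeta$ for $\beta\le\beta_0$. Then $\sum_i\xi_i<0$ with probability tending to $1$ as $n\to\infty$, uniformly in $\beta$.

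Since $\theta\ge1/2$, there are at least $n/4$ boundary observations with probability tending to $1$. If $\kappa\le1/16$, then (5) gives (a) with probability tending to $1$, uniformly in the kernel. Finally, $1\le\rho_{j-1}\le\kappa n$ forces $n\ge1/\kappa$. A small enough $\kappa$ makes the three exceptional probabilities sum to at most $\tau$. □

We pass from failure on draws to risk as follows. Fix a regular $(\omega,x)$, an index $j$ and the weights. Let $\mathcal E(\delta,\nu)$ be the expected test error given $\omega$, for a test distribution that gives weight at least $\theta$ to boundary observations. If the machine fails with probability at least $p-o(1)$ as $\delta\to0$, then Fatou's lemma gives
$$\liminf_{\delta\to0}\ \liminf_{\nu\to\infty}\ \mathcal E(\delta,\nu)\ge p\,\theta/2. \tag{6}$$

For a fixed kernel we may choose $x$ and $j$ to suit the kernel, and the risk is at least the left side of (6). For a random kernel, we draw $x$ uniformly from $[0,1]^d$, and choose $j$ and the weights at random, all independently of $\omega$. For each $\delta$ and $\nu$, the risk is at least the average of $\mathcal E(\delta,\nu)$ over these choices and $\omega$. Two more applications of Fatou's lemma show that it is at least the average of the left side of (6).

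### 7.5 Proofs of the Theorems

*Proof of Theorem 3.1(b).* Let $(\omega,x)$ be regular. By (4), $q_1+\dots+q_d<d(2t+1)$, so some $j$ has $q=q_j\le2t$. Fix $\tau$, and use this $j$ with $\alpha=\tau$ and $\beta=\beta_0$. Take $n$ large enough that $d(2t+1)\le\kappa n$, and that there are at least $2t+1$ interior observations with probability at least $1-\tau$. These requirements do not depend on the kernel.

If $q=0$, condition (b) of Lemma 7.3 holds with no flips. Otherwise, take $q+1$ interior observations of a generic draw. Any $q$ of their feature vectors form a basis of $W_j/W_{j-1}$. Hence there are coefficients, all nonzero, with
$$\sum_{i=1}^{q+1}c_i\Psi(z_i)\in W_{j-1}.$$
After changing all signs if necessary, at most $\lfloor(q+1)/2\rfloor\le t$ coefficients are negative. Flip the labels of those observations. The signed vectors now span the quotient and satisfy a linear relation with positive coefficients. A functional that is nonnegative on all of them must vanish, which proves (b).

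By Lemmas 7.3 and 7.5, the machine fails with probability at least $1-2\tau-o(1)$. Since $\theta\ge1-2\tau$, the right side of (6) is at least $(1-2\tau)^2/2$. This bounds $R_n(t)$ from below for a fixed kernel. For a random kernel, a uniform choice of $j$ has $q_j\le2t$ with probability at least $1/d$, and so $R_n(t)\ge(1-2\tau)^2/(2d)$. Let $n\to\infty$ and then $\tau\to0$. □

*Proof of Theorem 3.2(b) and (c).* Take $\beta_0$ and $\kappa$ from Lemma 7.5 with $\tau=1/8$, and put $c_0=\min\{\kappa,\beta_0/400\}$. For a regular $(\omega,x)$, we distinguish two cases.

*Case 1: $\rho_{d-1}\ge c_0\Delta n$.* Use $j=d$, $\beta=0$ and $\theta=c_0\Delta/2$, and take $Q=P$. By Markov's inequality, there are fewer than $\rho_{d-1}$ boundary observations with probability at least $1/2$. Under either hypothesis of (b), Lemma 7.4 applies. The right side of (6) is then at least $c_0\Delta/8$.

*Case 2: $\rho_{d-1}<c_0\Delta n$.* Choose $j$ uniformly from $\{1,\dots,d-1\}$. Use $\alpha=1/8$ and $\beta=\min\{\eta,\beta_0\}$, and give the interior observations independent uniform labels. Let $P$ be the distribution of an observation conditioned on not being interior. Then $P$ is separable and gives weight at least $\theta\ge3/4$ to boundary observations. Since $\beta\le\eta$, the training distribution has the form $(1-\eta)P+\eta Q$.

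We have $d\beta\ge\beta_0\Delta$. By (4), at least half of the choices of $j$ satisfy
$$q_j\le\frac{2\rho_{d-1}}{d-1}\le\frac{4c_0\Delta n}{d}\le\frac{\beta n}{100}.$$
Consider such a $j$. If $q_j=0$, condition (b) of Lemma 7.3 is automatic. Otherwise $\beta n\ge100q_j\ge100$. Except with probability $e^{-\beta n/8}$, there are then at least $\beta n/2\ge50q_j$ interior observations. By (5), the probability that the draw is generic and violates (b) is at most
$$e^{-100/8}+e^{-49/8}<1/8 .$$
Also $\rho_{j-1}\le\kappa n$, so Lemma 7.5 applies. By Lemma 7.3, the machine fails with probability at least $3/4-o(1)$. The right side of (6) exceeds $1/4$ for these $j$, so the average of the left side over $j$ is at least $1/8$. This holds for $\gamma=0$, and therefore for every $\gamma\ge0$.

Neither construction depends on $\omega$. Using each with probability $1/2$ gives risk at least $c_0\Delta/16$, which proves (b) with $c=c_0/16$. Under the hypothesis of (c), every regular pair falls in Case 2. Using only the second construction gives risk at least $1/8$. □

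*Proof of the converse in Proposition 5.1.* On a line, the features are polynomials of degree at most $p$ in one variable. Thus $\rho_1\le p+1$ and $q_1\le p$. If $p\le2t$, the proof of Theorem 3.1(b) applies with $j=1$, because $\rho_0=1\le\kappa n$ for large $n$. It gives $\liminf_nR_n(t)\ge1/2$. □

*Proof of Proposition 5.2.* The Gaussian feature vectors of distinct points are linearly independent. Hence $\Psi^{-1}(W)$ is finite for every finite-dimensional $W$, and $\rho_{d-1}=\infty$. The kernel is analytic. With $\theta=1$, Lemma 7.4 shows that the machine fails on every generic draw, and (6) gives $R_n(0)\ge1/2$. □
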